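# A CLASS OF SIMPLE POLYTOPES WHOSE MONOTONE PATHS ARE SHORT IN EVERY REALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For every sufficiently large $d$, a simple $d$-polytope is constructed with $O(d^2\log d)$ facets and more than $2^{d-1}$ vertices. In every polytope of the same combinatorial type, and for every linear objective function, all monotone paths have length at most $d^{O(\log d)}$. Thus no deformation of this polytope makes any version of the primal simplex algorithm take exponentially many iterations. Also, for each $\varepsilon>0$ there is a fixed dimension in which, for all large $n$, some combinatorial type of simple polytope with $n$ facets admits only monotone paths of length at most $n^{\varepsilon}$. Whether $d^{O(\log d)}$ can be replaced by a polynomial is left open.

## INTRODUCTION

Klee [9] showed that for $n>d>1$ some simple $d$-polytope with $n$ facets carries a run of the simplex algorithm that visits every vertex. The run has length $(n-d)(d-1)+1$. Klee and Minty [10] obtained a run through every vertex for the combinatorial type of the cube, and Amenta and Ziegler [2] developed the method for more general products. In these constructions the combinatorial type is elementary, and the work lies in finding a bad realization of it.

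One may therefore ask how far Klee's theorem extends to other types. Can every simple polytope be deformed so that the simplex algorithm visits some fixed positive power of the number of vertices? Can one always reach Klee's number $(n-d)(d-1)+1$? By Barnette's theorem [3] there are always enough vertices for this.

Both answers are negative, even when every improving pivot is allowed. There is an absolute constant $C$ such that, for all large $d$ and all $n\ge Cd^2\log d$, some simple $d$-polytope with $n$ facets and more than $2^{d-1}$ vertices has the following property. In each of its realizations, every monotone path has length at most
$$d^{\,C\log d}\;n^{\,C(\log d)^2/d}.$$
The result is an example that limits the extension of Klee's theorem. It is not a new lower bound on the number of iterations.

The closest earlier result is that of Pfeifle and Ziegler [13], who found a simple 6-polytope with 30 vertices that has no monotone Hamiltonian path in any realization. Some bounds valid in all realizations follow from the graph alone. Grünbaum and Motzkin [8] found simple 3-polytopes with $V$ vertices whose simple paths have length $O(V^\alpha)$ for a fixed $\alpha<1$, and Moon and Moser [12] obtained small exponents for polytopes that are not simple. The graphs constructed here contain exponentially long simple paths. Short monotone paths are also known for *special realizations*, such as polytopes with few edge directions [4], certain 3-polytopes [6], and the oriented cubes that come from K-matrices [7]. We know of no earlier family of simple polytopes for which the combinatorial type forces all monotone paths to have length $V^{o(1)}$.

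Section I introduces a projectively invariant substitute for monotone paths. Section II finds an open set of cubes in which these substitutes are short. Section III cuts one such cube so that the resulting combinatorial type keeps the cube in that open set, up to a projective transformation. Section IV adjusts the number of facets and gives the main theorem.

## I. A PROJECTIVE DESCRIPTION OF MONOTONE PATHS

A *realization* of a polytope $P$ is a polytope combinatorially equivalent to $P$, with its facets and vertices labeled as in $P$. A path in its graph is *monotone* if some affine function increases strictly along it. The length of a path is its number of edges.

We place a $d$-polytope in the hyperplane $x_0=1$ of $\mathbb R^{d+1}$ and work with the cone over it. A vertex is then a ray, represented by any of its nonzero vectors. A facet is given by a linear form that is nonnegative on the cone and is unique up to a positive factor. In a simple polytope exactly $d$ facet forms vanish at each vertex, and they are linearly independent.

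A walk $v_0,\dots,v_\ell$ in the graph is called a *sweep* if it repeats no edge and there are linear forms $\xi,\eta$ and numbers $\lambda_0<\dots<\lambda_{\ell-1}$ such that
$$(\xi-\lambda_t\eta)(v_t)\le 0<(\xi-\lambda_t\eta)(v_{t+1})\qquad(0\le t<\ell).\tag{1}$$
A path along which $\xi$ increases strictly is a sweep, with $\eta=x_0$ and $\lambda_t=\xi(v_t)$. A consecutive part of a sweep is a sweep, and linear isomorphisms of $\mathbb R^{d+1}$ preserve sweeps. Let $h(P)$ denote the greatest length of a sweep in any realization of $P$.

We write $[d]=\{1,\dots,d\}$ and $\|u\|=\max_i|u_i|$. For $S\subset[d]$, the vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. An empty maximum is $0$. All constants implied by $O(\cdot)$ are absolute.

## II. CUBES IN WHICH ALL SWEEPS ARE SHORT

Let $0<\beta\le10^{-4}$, and let $A$ be a $d\times d$ matrix whose entries are at most $\beta/d$ in absolute value. Put $B=A^{\mathsf T}$, so that $\|Bu\|\le\beta\|u\|$. Let $Q(A)$ be the polytope in the hyperplane $x_0=1$ defined by
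$$x_j\ge0,\qquad y_j:=x_0-x_j-\sum_iA_{ji}x_i\ge0\qquad(j\in[d]).$$
These inequalities imply $x_0\ge(1-\beta)\max_jx_j$. Hence $Q(A)$ is bounded, and $x_j+y_j>0$ on it. For each $S\subset[d]$, the equations $x_i=0$ $(i\notin S)$ and $y_j=0$ $(j\in S)$ have a unique solution $v(S)$ with $x_0=1$. It satisfies $|x_j-1|\le2\beta$ for $j\in S$, so the remaining inequalities are strict there. Thus $Q(A)$ is a combinatorial cube with vertices $v(S)$.

Put $\sigma=10^4\beta^2$, which is less than $1$. We call $A$ *mixing* (with parameter $\beta$) if
$$\max_{i\in Y}|(B\zeta)_i|\ge\sigma\|\zeta\|\tag{2}$$
whenever $X,Y\subset[d]$ are disjoint, $|Y|\ge2|X|$, and $\zeta$ is supported on $X$.

For $c\in\mathbb R^d$, let $u=u(S,c)$ be the unique solution of
$$u+Bu_S=c.$$
It depends linearly on $c$. Up to sign its coordinates are the reduced costs at $v(S)$, because on $x_0=1$ we have
$$c\cdot(x-v(S))=\sum_{i\notin S}u_ix_i-\sum_{j\in S}u_jy_j.\tag{3}$$
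If $u=u(S,c)$ and $u^*=u(R,c)$, then $u-u^*=-B(u-u^*)_S-B(u^*_S-u^*_R)$. Therefore
$$\|u-u^*\|\le2\beta\max_{j\in S\triangle R}|u^*_j|.\tag{4}$$

Now fix a sweep $v(S_0),\dots,v(S_\ell)$ in $Q(A)$. Step $t$ *changes* one index $i_t$, which either enters or leaves the set $S_t$. Let $c_t=c-\lambda_tc'$ be the vector of coefficients of $x_1,\dots,x_d$ in $\xi-\lambda_t\eta$, and put $u^t=u(S_t,c_t)$. By (1) and (3),
$$u^t_{i_t}>0\ \text{ if } i_t\text{ enters},\qquad u^t_{i_t}<0\ \text{ if } i_t\text{ leaves}.\tag{5}$$
A *segment* is a set $I$ of consecutive steps, and $D(I)=\{i_t:t\in I\}$. For $s,t\in I$ we have $S_s\triangle S_t\subset D(I)$.

**LEMMA 1.** *Every segment $I$ can be divided into $O(d)$ segments $J$, each of which is a single step or satisfies*
$$\max_{i\in D(J)}|u_i^t|\le8\beta\max_{i\in D(I)}|u_i^t|\qquad(t\in J).$$

*Proof.* Fix $s\in I$. The vector $u^*(\lambda)=u(S_s,c-\lambda c')$ is affine in $\lambda$, so $M(\lambda)=\max_{i\in D(I)}|u_i^*(\lambda)|$ is convex. By (4),
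$$\|u^t-u^*(\lambda_t)\|\le2\beta M(\lambda_t)\qquad(t\in I).$$
The $2d$ sets $\{\lambda:\pm u_i^*(\lambda)>2\beta M(\lambda)\}$ are intervals. Divide $I$ wherever $\lambda_t$ enters or leaves one of them. While $\lambda_t$ lies in one of the two intervals belonging to $i$, the sign of $u_i^t$ is constant, so by (5) the index $i$ changes at most once. Make each of these at most $2d$ steps a segment by itself.

Let $J$ be any other segment and let $i\in D(J)$. Then $\lambda_t$ lies outside both intervals of $i$ when $i$ changes, and hence throughout $J$. So $|u_i^t|\le4\beta M(\lambda_t)$ for $t\in J$. On the other hand, $\max_{i\in D(I)}|u_i^t|\ge M(\lambda_t)/2$. ∎

The next lemma is the only place where (2) is used. It rests on a principle familiar from decoding and sparse recovery [5]: enough general measurements control a vector that has few large coordinates.

**LEMMA 2.** *Let $A$ be mixing, let $I$ be a segment with $|D(I)|=k\ge1$, and let $q=\lfloor k/9\rfloor$. For $t\in I$, let $\mu_t$ be the $(q+1)$-th largest of the numbers $|u_i^t|$, $i\in D(I)$. Then $I$ can be divided into $O(d)$ segments, on each of which there is a fixed set $R\subset[d]$ with*
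$$\max_{j\in S_t\triangle R}|u_j(R,c_t)|\le30\mu_t/\sigma.$$

*Proof.* If $I=\{t\}$, take $R=S_t$. Otherwise choose $a\in I$ to minimize $\mu_t$, and then choose $b\in I\setminus\{a\}$ to minimize $\mu_t/|\lambda_t-\lambda_a|$. Put $z^t=(u^t)_{S_t}$. With $\theta=(\lambda-\lambda_a)/(\lambda_b-\lambda_a)$, define
$$\hat u(\lambda)=(1-\theta)u^a+\theta u^b,\qquad\hat z(\lambda)=(1-\theta)z^a+\theta z^b.$$
Then $\hat u+B\hat z=c-\lambda c'$. Let
$$R=R(\lambda)=\{j:|\hat z_j-\hat u_j|\le|\hat z_j|\}.$$
This set is determined by the signs of the $2d$ affine functions $\hat u_j$ and $\hat u_j-2\hat z_j$. So $I$ divides into $O(d)$ segments on which $R(\lambda_t)$ is constant.

Fix $t\in I$ and evaluate everything at $\lambda_t$. The choice of $a$ and $b$ gives
$$|\theta|\mu_b\le\mu_t,\qquad|1-\theta|\mu_a\le\mu_a+|\theta|\mu_b\le2\mu_t.$$
Put $\upsilon=u^t-\hat u$ and $\zeta=z^t-\hat z$, so that $\upsilon=-B\zeta$.

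For each of $u^t,u^a,u^b$, select $q$ indices in $D(I)$ at which it is largest in absolute value. Let $X$ be the union of the three selections, and let $Y=D(I)\setminus X$. Then $|Y|\ge2|X|$, and
$$|\upsilon_i|\le 4\mu_t,\qquad|\zeta_i|\le4\mu_t\qquad(i\in Y).$$
An index $i\notin D(I)$ belongs to all or none of $S_t,S_a,S_b$. For such an index $\zeta_i$ equals $\upsilon_i$ or $0$, so $|\zeta_i|\le\beta\|\zeta\|$.

Since $B\zeta_X=-\upsilon-B\zeta_Y-B\zeta_{[d]\setminus D(I)}$, condition (2) gives
$$\sigma\|\zeta_X\|\le4\mu_t+4\beta\mu_t+\beta^2\|\zeta\|.$$
Every coordinate of $\zeta$ is therefore at most $5\mu_t/\sigma+10^{-4}\|\zeta\|$ in absolute value. It follows that $\|\zeta\|\le6\mu_t/\sigma$.

By the definition of $R$,
$$\|\hat z-\hat u_R\|\le\|\hat z-\hat u_{S_t}\|=\|\upsilon_{S_t}-\zeta\|\le2\|\zeta\|.$$
Hence $|\hat u_j|\le4\|\zeta\|$ for $j\in S_t\triangle R$. Finally, $u^*=u(R,c_t)$ satisfies
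$$u^*-\hat u=-B(u^*-\hat u)_R+B(\hat z-\hat u_R),$$
so $\|u^*-\hat u\|\le4\beta\|\zeta\|$. Thus $|u_j^*|\le5\|\zeta\|\le30\mu_t/\sigma$ on $S_t\triangle R$. ∎

**THEOREM 1.** *If $A$ is mixing, every sweep in $Q(A)$ has length at most $d^{O(\log d)}$.*

*Proof.* Let $I,k,q,\mu_t$ be as in Lemma 2. We shall divide $I$ into $O(d^6)$ segments, each of which is a single step or changes at most $8k/9$ distinct indices. Repeating this $O(\log d)$ times leaves only single steps, which proves the theorem.

Begin with the division of Lemma 2. On one of its segments put $u^*(\lambda)=u(R,c-\lambda c')$. Divide further into $O(d^2)$ segments on which all the functions $u_i^*$ and $u_i^*\pm u_j^*$ have constant sign, with zero counted as a sign. On such a segment, give the indices ranks $1,\dots,d$ so that $|u_i^*(\lambda_t)|$ is nondecreasing in the rank for every $t$. Let $\rho_t$ be the highest rank occurring in $S_t\triangle R$, and let
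$$M_t=\max_{j\in S_t\triangle R}|u_j^*(\lambda_t)|\le30\mu_t/\sigma.$$

If $i$ has rank at least $\rho_t$, then (4) gives $|u_i^t-u_i^*(\lambda_t)|\le2\beta|u_i^*(\lambda_t)|$. So $u_i^t$ has the fixed sign of $u_i^*$. By (5), all steps that change $i$ while its rank is at least $\rho_t$ change it in the same direction.

It follows that an increase of $\rho_t$ is never followed by a decrease. Otherwise two successive changes of $\rho_t$ would be an increase to some value $r$ and a decrease from $r$. These would move the index of rank $r$ in opposite directions, each time with $r\ge\rho_t$. Hence $\rho_{t+1}\ne\rho_t$ for at most $2d$ steps. Make each of these steps a segment by itself.

On each remaining segment $J$, the numbers $\rho_t$ and $\rho_{t+1}$ all have one value $r$, and every index in $D(J)$ has rank at most $r$. By (4),
$$\max_{i\in D(J)}|u_i^t|\le2M_t\le60\mu_t/\sigma\qquad(t\in J).$$
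So far there are $O(d^4)$ segments. Two applications of Lemma 1 give $O(d^6)$ segments $J'$, each of which is a single step or satisfies
$$\max_{i\in D(J')}|u_i^t|\le(8\beta)^2\cdot60\mu_t/\sigma\le\mu_t/2\qquad(t\in J').$$
The left side is positive by (5), so it is less than $\mu_t$. Therefore $D(J')$ omits at least $q+1>k/9$ members of $D(I)$. ∎

**LEMMA 3.** *For all large $d$ there is a matrix $A^\circ$, with zero diagonal and entries in $[0,d^{-8}]$, such that every matrix whose entries are within $d^{-15}$ of those of $A^\circ$ is mixing with $\beta=2d^{-7}$.*

*Proof.* Let $E$ have zero diagonal, with its other entries independent and uniform on $[0,1]$. Fix disjoint sets $X,Y$ with $|X|=s\ge1$ and $|Y|=2s$. At most $(3d^6)^s$ vectors $\zeta$ supported on $X$ have norm $1$ and coordinates in $d^{-6}\mathbb Z$. For each of them the $2s$ numbers $(E^{\mathsf T}\zeta)_i$, $i\in Y$, are independent. Each is at most $2d^{-5}$ in absolute value with probability at most $4d^{-5}$.

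The probability that all $2s$ numbers are this small for some $X,Y,\zeta$ is at most
$$\sum_{s\ge1}d^{3s}(3d^6)^s(4d^{-5})^{2s}=\sum_{s\ge1}(48/d)^s<1.$$
Choose $E$ for which this does not happen. By rounding to the grid, $\max_{i\in Y}|(E^{\mathsf T}\zeta)_i|\ge d^{-5}\|\zeta\|$ for all $\zeta$ supported on $X$.

Put $A^\circ=d^{-8}E$. For a matrix within $d^{-15}$ of $A^\circ$, the left side of (2) is at least $(d^{-13}-d^{-14})\|\zeta\|$. For large $d$ this factor exceeds $\sigma=4\cdot10^4d^{-14}$. ∎

## III. A COMBINATORIAL TYPE WHICH CONTROLS THE CUBE

The cube $Q(A^\circ)$ can still be deformed into a Klee–Minty cube. We prevent this by adding facets. That the type of a simple polytope can constrain its realizations very strongly is known from the universality theorem of Mnëv [11], as completed for simplicial polytopes by Adiprasito and Padrol [1]. Here we must also create few new vertices, so we use a direct construction.

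Consider a labeled family of linear forms on a space of dimension 10. A *test* names 11 members $\psi_0,\dots,\psi_{10}$ and assigns a sign to each. The family *passes* the test if these members span the dual space and satisfy a relation $\sum\gamma_a\psi_a=0$ in which every $\gamma_a$ is nonzero and has the assigned sign. Passing is unaffected by linear isomorphisms and by positive rescaling of the forms.

Given a basis $f_0,\dots,f_9$ of the forms, we identify a point $p\in\mathbb R^9$ with the form $f_0+\sum p_sf_s$. The next lemma is a von Staudt construction carried out with strict inequalities, in the spirit of [11] and [15].

**LEMMA 4.** *Let 18 points of $[\frac14,\frac34]^9$ be given, and let $N\ge4$ be an integer. One can add $O(N)$ auxiliary forms and specify $O(N)$ tests, each containing at most one of the given points, so that*

(a) *the enlarged family passes all the tests, and each auxiliary form occurs in a test;*

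(b) *in any family that passes the tests, after a linear isomorphism and positive rescaling, the 18 corresponding forms are points within $2^{1-N}$ of the given ones in every coordinate.*

*Proof.* The auxiliary forms will be $f_1,\dots,f_9$, the points $\mathbf0=(0,\dots,0)$ and $\mathbf1=(1,\dots,1)$, and further points. Two kinds of test are used, always with the signs that occur in our own family.

A *comparison* consists of $f_1,\dots,f_9$ and two points $p,p'$ that differ in every coordinate. Its relation is
$$p-p'=\sum_s(p_s-p'_s)f_s.$$
A *chord test* for coordinate $s$ consists of the eight forms $f_r$ with $r\ne 0,s$ and three points $p,p',p''$ satisfying
$$p''-(1-\theta)p-\theta p'=\sum_{r\ne 0,s}\kappa_rf_r,\qquad0<\theta<1,\quad\text{all }\kappa_r\ne0.$$

Every point will be linked to $\mathbf0$ by a chain of comparisons, and $\mathbf1$ will be compared with $\mathbf0$. In another family that passes the tests, the forms labeled $\mathbf0,f_1,\dots,f_9$ are then a basis. Modulo $f_1,\dots,f_9$, each form labeled by a point is a positive multiple of the form labeled $\mathbf0$. After positive rescaling all these forms are again points, with $\mathbf0$ and $\mathbf1$ in their standard positions. Each comparison then preserves the signs of $p_s-p'_s$. Each chord test gives a relation of the displayed kind with the same signs of the $\kappa_r$, though possibly with another $\theta\in(0,1)$.

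*Forcing a midpoint inequality.* Write $a(\cdot)$ for coordinate $s$ and $b(\cdot)$ for some other coordinate. Suppose $p,p'$ are auxiliary points with $a(p)<a(p')$, and consider the rectangle $[a(p),a(p')]\times[0,1]$ in the $(a,b)$-plane. Add a point $g$ that projects slightly to the left of its center. Add points $g_1,g_2,g_3,g_4$ that project very near its lower left, upper right, upper left and lower right corners respectively, with
$$a(g_1),a(g_3)<a(p),\quad a(g_2),a(g_4)<a(p'),\quad b(g_4)<b(g_1),\quad b(g_3)<b(g_2).$$
In the projection, $g$ lies above the chord $g_1g_2$ and below the chord $g_3g_4$. These conditions are open, so the new points may be taken in general position. Compare all pairs of the seven points, and impose the two chord tests for coordinate $s$.

In any family that passes these tests there are $\theta,\theta'\in(0,1)$ with
$$a(g)=(1-\theta)a(g_1)+\theta a(g_2)=(1-\theta')a(g_3)+\theta'a(g_4)$$
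and
$$(1-\theta)b(g_1)+\theta b(g_2)<b(g)<(1-\theta')b(g_3)+\theta'b(g_4)<\theta'b(g_1)+(1-\theta')b(g_2).$$
Since $b(g_1)<b(g_2)$, this gives $\theta+\theta'<1$, so one of $\theta,\theta'$ is less than $\frac12$. Since also $a(g_1)<a(g_2)$ and $a(g_3)<a(g_4)$, we obtain
$$a(g)<\tfrac12\bigl(a(p)+a(p')\bigr).$$
In our own family the two sides can be made as close as we wish.

*Bounding a given coordinate.* Let $\alpha$ be coordinate $s$ of a given point. Choose an odd integer $j$ with $\alpha<j2^{-N}\le\alpha+2^{1-N}$. Read the $N$ binary digits of $j2^{-N}$ from last to first. Starting from $\mathbf0$, apply the midpoint construction to the current point and to $\mathbf0$ or $\mathbf1$, according to the digit. The first digit read is $1$, so the two points always have different $s$-coordinates.

The last point has coordinate $s$ below $j2^{-N}$ in every family that passes the tests. In our own family that coordinate can be kept above $\alpha$. Comparing the last point with the given point forces the required upper bound. The reflection $a\mapsto1-a$ gives the lower bound in the same way. Doing this for all coordinates of all 18 points uses $O(N)$ forms and tests. ∎

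**THEOREM 2.** *For all large $d$ there is a simple $d$-polytope $P$ with $O(d^2\log d)$ facets and more than $2^{d-1}$ vertices, having a face that is a combinatorial $(d-10)$-cube, such that $h(P)\le d^{O(\log d)}$.*

*Proof.* Let $Q=Q(A^\circ)$, with facet forms $x_j,y_j$, which we call the *cube forms*. For $Z\subset[d]$ put
$$U_Z=\{x\in\mathbb R^{d+1}:x_i=0\text{ for all }i\in[d]\setminus Z\}.$$
Let $N=\lceil16\log_2d\rceil$. Let $N_0=O(\log d)$ bound the number of tests in Lemma 4, and fix a set $W\subset[d]$ of size $2N_0+9$.

*Blocks and their tests.* For each $i$ fix an index $i^*\ne i$. For each pair $(i,j)$ with $j\notin\{i,i^*\}$, form a *block* $L$ of nine indices by adding to $\{i,i^*,j\}$ six further indices outside $W$. We require that blocks belonging to different pairs satisfy
$$|L'\setminus(L\cup W)|\ge2.\tag{6}$$
Choose the added sets independently at random. A failure of (6) requires five of the indices added to $L'$ to lie in $L$, which has probability $O(d^{-5})$. There are fewer than $d^4$ ordered pairs of blocks, so a suitable choice exists.

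On the 10-dimensional space $U_L$ use the basis
$$f_s=8(2x_s-x_0)\quad(s\in L),\qquad f_0=x_0-\tfrac12\sum_{s\in L}f_s.$$
Then $2x_s=x_0+f_s/8$, and $2y_s=x_0-f_s/8$ up to coefficients of size $O(d^{-8})$. After multiplication by factors close to $2$, the restrictions of the 18 forms $x_s,y_s$ $(s\in L)$ are therefore points of $[\frac14,\frac34]^9$. Apply Lemma 4 to them, separately for each block.

To each test of $L$ assign two indices $e,e'\in W\setminus L$, using disjoint pairs for different tests of $L$. Let $Z(L)$ consist of $L$ and all these pairs. Each $Z(L)$ has at most $z=|W|+9=O(\log d)$ members.

*Witnesses.* Consider a test of $L$, with relation $\sum\gamma_a\psi_a=0$ on $U_L$, and put $U^+=U_{L\cup\{e,e'\}}$. At most one $\psi_a$ is a cube form, and that one is already defined on $U^+$. Extend the others to $U^+$ so that
$$\sum\gamma_a\psi_a=x_{e'}-x_e.$$
The forms $\psi_0,\dots,\psi_{10},x_e$ are then a basis of the dual of $U^+$. Hence there are vectors $w,w_0,\dots,w_{10}\in U^+$, the *witnesses* of the test, with the following values.

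- At $w$, all $\psi_a$ vanish and $x_e=x_{e'}=1$.
- At $w_a$, we have $\psi_a=1/|\gamma_a|$ and the other $\psi_b$ vanish. The pair $(x_e,x_{e'})$ is $(0,1)$ if $\gamma_a>0$, and $(1,0)$ if $\gamma_a<0$.

We move the witnesses into $Q$. If the test contains no cube form, take $p$ in the relative interior of the face $Q\cap U_L$. Otherwise take $p$ in the relative interior of the facet of that face on which the cube form vanishes. The invertible map
$$\Lambda(v)=v+K\,(x_e+x_{e'})(v)\,p$$
of $U^+$ fixes $U_L$ pointwise. It preserves $x_e$, $x_{e'}$ and the cube form of the test. Replace each $\psi_a$ by $\psi_a\Lambda^{-1}$, and each witness by its image under $\Lambda$.

As $K\to\infty$ the witnesses, scaled to $x_0=1$, tend to $p$. Fix $K$ so large that all cube forms positive at $p$ are positive at the witnesses. The witnesses then lie in $Q$, and each has $x_s>0$ for all but at most one $s\in L$.

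In each auxiliary form of $L$ that does not occur in this test, give $x_e$ and $x_{e'}$ coefficients so large that the form is positive at these witnesses. Different tests of $L$ use disjoint pairs of indices, so the choices do not conflict. All auxiliary forms of $L$ are now defined on $U_{Z(L)}$.

Among the cube forms and the auxiliary forms of its own block, exactly $d$ vanish at a given witness, and the others are positive. The $d$ vanishing forms are independent, whatever coefficients are later assigned outside $Z(L)$. Sufficiently small changes in the coefficients of $x_0$ in the auxiliary forms therefore move the witnesses only slightly. Fix a tolerance for such changes within which the incidences persist and all the positive values stay bounded away from zero.

*Cutting the cube.* Starting from $Q$, impose the auxiliary inequalities $\psi\ge0$ one at a time. If $\psi$ belongs to $L$, first give every $x_i$ with $i\in[d]\setminus Z(L)$ a large positive coefficient in $\psi$. Take it so large that, for all changes within the tolerance, $\psi$ is positive

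- at every vertex of the current polytope outside $U_{Z(L)}$, and
- at every witness of every other block.

The second requirement can be met because, by (6), such a witness has a positive coordinate with index in $[d]\setminus Z(L)$. Then change the coefficient of $x_0$, within the tolerance, so that $\psi$ vanishes at no current vertex.

At every stage each vertex satisfies exactly $d$ of the imposed inequalities with equality. The final polytope $P$ is thus simple, and all witnesses are vertices of $P$ with the prescribed incidences.

If $S$ contains ten indices outside $W$, then $v(S)$ lies in no $U_{Z(L)}$ and survives every cut. This accounts for all but $d^{O(1)}$ of the $2^d$ vertices of $Q$. It also shows that the face defined by $y_j=0$ for ten fixed indices outside $W$ survives whole. Every imposed form vanishes at some vertex of $P$ and so defines a facet. The number of facets is $n_0=O(d^2\log d)$.

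A cut belonging to $L$ removes only vertices in $U_{Z(L)}$. Each of these is determined by the at most $z$ forms that vanish at it besides the $x_i$ with $i\notin Z(L)$. So the cut removes at most $n_0^z$ vertices and creates at most $dn_0^z$. Call a vertex of $P$ *new* if it is not a vertex of $Q$, and *old* otherwise. The number of new vertices is at most
$$dn_0^{z+1}=d^{O(\log d)}.\tag{7}$$

*Every realization passes the tests.* Now take any realization of $P$, and keep the names $x_j,y_j,\psi_a$ for its facet forms.

The forms $x_1,\dots,x_d$ are independent. Indeed, suppose $\sum\alpha_ix_i=0$. After a change of sign, $X=\{i:\alpha_i>0\}$ has at most $d/2$ members. Evaluation at the old vertex labeled $[d]\setminus X$ shows that no $\alpha_i$ is negative. Evaluation at the old vertex labeled $[d]$ then shows that all are zero.

Define $U_L$ and $U^+$ by the same equations as before. Their dimensions are 10 and 12. For a given test, the restrictions of $\psi_0,\dots,\psi_{10}$ are a basis of the forms on $U^+$ that vanish at $w$, because $w$ is a simple vertex. Hence on $U^+$
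$$\frac{x_{e'}}{x_{e'}(w)}-\frac{x_e}{x_e(w)}=\sum\gamma_a'\psi_a$$
for some numbers $\gamma'_a$. Evaluation at $w_a$ shows that $\gamma'_a$ is nonzero with the sign of $\gamma_a$. The left side vanishes on $U_L$. Moreover, the $\psi_a$ together with $x_e$ span the dual of $U^+$, so the $\psi_a$ span the dual of $U_L$. Thus the restrictions to $U_L$ pass the test.

*Recovering the cube.* By Lemma 4, $U_L$ has coordinates $\omega_0$ and $\omega_s$ $(s\in L)$ in which positive multiples of $x_s,y_s$ $(s\in L)$ have their original coefficients up to $O(d^{-16})$. Replace each $\omega_s$ by that multiple of $x_s$. Then, for $s\in L$, a positive multiple of $y_s$ equals
$$\omega_0-\sum_{r\in L}b_{sr}\omega_r\quad\text{on }U_L,\qquad b_{sr}=\delta_{sr}+A^\circ_{sr}+O(d^{-16}),$$
where $\delta_{sr}$ is the Kronecker symbol.

In particular, the forms $y_s$ $(s\in L)$ are nonzero with a common sign at any nonzero point of the line $x_1=\dots=x_d=0$. Any two indices lie in a common block, so this holds for all the $y_j$ together. We can therefore complete $x_1,\dots,x_d$ to a basis by a form $x_0$, and rescale the $y_j$ positively, so that
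$$y_j=x_0-\sum_ia_{ji}x_i\qquad(j\in[d]).$$

On $U_L$ we have $\omega_0=\alpha x_0+\sum_r\alpha_rx_r$ and $\omega_r=\nu_rx_r$, with $\alpha>0$ and $\nu_r>0$. Hence $a_{sr}=(\nu_rb_{sr}-\alpha_r)/\alpha$ for $s,r\in L$. For the block of the pair $(i,j)$ this gives $a_{ii}>a_{i^*i}$ and
$$\frac{a_{ji}-a_{i^*i}}{a_{ii}-a_{i^*i}}=\frac{A^\circ_{ji}-A^\circ_{i^*i}}{1-A^\circ_{i^*i}}+O(d^{-16}).\tag{8}$$

By adding a multiple of $x_i$ to $x_0$ and rescaling $x_i$ positively, we can apply any increasing affine function to column $i$ of $(a_{ji})$. This leaves the left side of (8) unchanged. Arrange in this way that $a_{ii}=1$ and $a_{i^*i}=A^\circ_{i^*i}$ for every $i$. Then (8) gives $a_{ji}=A^\circ_{ji}+O(d^{-16})$ for $j\ne i$. In these coordinates the cube forms of the realization are those of a cube $Q(A)$, and for large $d$ the matrix $A$ is mixing by Lemma 3.

*Counting steps.* The cone over the realization lies in the cone over $Q(A)$, and the old vertex labeled $S$ is the ray through $v(S)$. Adjacent old vertices share $d-1$ facets, so they are adjacent in $Q(A)$. A consecutive part of a sweep that uses only old vertices is thus a sweep in $Q(A)$, and by Theorem 1 has length $d^{O(\log d)}$. Since a sweep repeats no edge, it visits each new vertex at most $d$ times. The theorem follows from (7). ∎

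## IV. THE MAIN RESULT IN STANDARD FORM

Klee's polytopes arise from a simplex by repeatedly truncating a vertex. To reach every large number of facets we use a generalization of truncation, in which a vertex is replaced by a whole polytope. Iterated replacement of this kind goes back at least to [8].

Let $F$ and $G$ be simple $d$-polytopes, $d\ge3$, with chosen vertices $v$ and $o$. After a projective transformation, their polars can be glued along the simplex facets dual to $v$ and $o$, giving a convex polytope in which all the other facets survive. This is the connected sum [14, §3.2]. Its polar is said to arise from $F$ by *replacing $v$ with $G$*.

The $d$ facets at $v$ merge with those at $o$, so the number of facets grows by the number of facets of $G$ minus $d$. In the graph, $v$ gives way to a copy of the graph of $G$ without $o$, and the edges formerly at $v$ are attached to the neighbors of $o$. Truncation is the case in which $G$ is a simplex.

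**LEMMA 5.** *If $F^+$ arises from $F$ by replacing some of its vertices with polytopes $G_v$ such that $h(G_v)\le H$, then*
$$h(F^+)+1\le(h(F)+1)(H+1).$$

*Proof.* First consider one replacement, and any realization of the result. Its polar $\Pi$ has $d$ vertices corresponding to the merged facets. Any $d-1$ of them span a $(d-2)$-face, so together they span a $(d-1)$-simplex $\Delta$, which is not a face of $\Pi$. Each facet of $\Delta$ is a facet of the section of $\Pi$ by the hyperplane of $\Delta$. Hence that section equals $\Delta$. The hyperplane therefore splits $\Pi$ into two polytopes whose types are polar to $F$ and $G$.

Consequently, the facet inequalities inherited from $F$ define a cone of type $F$, and those inherited from $G$ define a cone of type $G$. Both cones contain the cone over the realization, and the surviving vertices are the same rays. In passing to the cone of type $F$, each edge formerly at $v$ keeps its other endpoint and is prolonged to the restored vertex $v$.

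Now take a sweep in a realization of $F^+$. A consecutive part that stays inside the copy of one $G_v$ is a sweep in a cone of type $G_v$, so it has length at most $H$.

The other edges of the sweep, in order, form a walk in the graph of $F$ that repeats no edge. Undoing the replacements one at a time gives a cone of type $F$ in which these edges have only been prolonged. A linear form that is nonpositive at the tail of an edge and positive at its head keeps this property when the edge is prolonged. So the walk is a sweep, and has at most $h(F)$ edges. The total length is at most $h(F)+(h(F)+1)H$. ∎

**THEOREM 3.** *There are absolute constants $C$ and $d_0$ with the following property. For $d\ge d_0$, $n\ge Cd^2\log d$ and $m=n-d$, there is a nondegenerate system of $m$ independent linear equations in $n$ nonnegative variables such that*

(a) *its feasible region is a simple $d$-polytope with $n$ facets and more than $2^{d-1}$ vertices;*

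(b) *the graph of that polytope contains a simple path of length $2^{d-10}-1$;*

(c) *in every realization of the polytope, every monotone path has length at most*
$$d^{\,C\log d}\;n^{\,C(\log d)^2/d};$$

(d) *for every nondegenerate system of the same size with the same feasible bases, this number bounds the iterations of the primal simplex algorithm, whatever the objective function, the initial feasible basis, and the rule for choosing an improving pivot.*

*Proof.* Let $P$ be as in Theorem 2, with $n_0$ facets and $V$ vertices, and put $H=h(P)$. Let $F_0=P$, and obtain $F_{s+1}$ by replacing every vertex of $F_s$ with $P$. Then $F_s$ has $V_s=V(V-1)^s$ vertices. Its number $n_s$ of facets satisfies
$$n_{s+1}=n_s+V_s(n_0-d),\qquad n_s\ge2^{(d-1)s}.$$
By Lemma 5, $h(F_s)+1\le(H+1)^{s+1}$.

Take $C$ so large that $n\ge n_0$, and choose $s$ with $n_s\le n<n_{s+1}$. The missing $n-n_s$ facets can be supplied by replacing vertices of $F_s$ with simplices or repeatedly truncated simplices, each having at most $n_0$ facets. Such a polytope has at most $d^2n_0$ edges, and hence no longer sweep. The resulting polytope $F$ has exactly $n$ facets, and Lemma 5 gives
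$$h(F)+1\le(H+1)^{s+1}(d^2n_0+1),\qquad s\le\frac{\log_2n}{d-1}.$$
Since $H\le d^{O(\log d)}$ and monotone paths are sweeps, (c) holds for a suitable $C$.

Replacement increases the number of vertices, which gives (a). The cube face of $P$ has a Hamiltonian path. The graph of a polytope of dimension at least two remains connected when one vertex is deleted, so this path lifts through each replacement to a simple path that is no shorter. This gives (b).

The $n$ facet forms map $F$ affinely onto the intersection of the nonnegative orthant of $\mathbb R^n$ with a $d$-dimensional flat. That flat is described by $m$ independent equations, and the system is nondegenerate because $F$ is simple.

Finally, consider another nondegenerate system with the same feasible bases. Its feasible region is a simple polyhedron with the same incidences between vertices and facets. All $d$ edges at each vertex lead to other vertices, so the region is bounded and is a realization of $F$. Every improving pivot follows an edge and strictly improves the objective function. Thus (d) follows from (c). ∎

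**COROLLARY.** *In each of the following statements the bound holds for all realizations and all linear objective functions.*

(i) *There are simple polytopes with arbitrarily large numbers $V$ of vertices whose monotone paths have length at most $\exp(O((\log\log V)^2))$.*

(ii) *There are simple polytopes with arbitrarily large numbers $n$ of facets whose vertex numbers grow faster than every power of $n$, and whose monotone paths have length at most $n$.*

(iii) *For every $\varepsilon>0$ there is a dimension $d$ such that, for all large $n$, some simple $d$-polytope with $n$ facets has only monotone paths of length at most $n^\varepsilon$.*

*Proof.* For (i) take $n=\lceil Cd^2\log d\rceil$, and for (ii) take $n=\lceil d^{2C\log d}\rceil$, in both cases letting $d\to\infty$. For (iii) fix $d\ge d_0$ with $C(\log d)^2/d<\varepsilon$. ∎

## V. COMMENTS

The bound in Theorem 2 depends only on the combinatorial type, but it fails for abstract objective functions. These are the orderings of the vertices in which each nonempty face has exactly one local maximum. Choose a generic linear function on $P$ that places the vertices of the cube face above all others. Then reorder those vertices as on a Klee–Minty cube [10]. Faces disjoint from the cube are unaffected. In any other face, the only local maximum is that of its intersection with the cube. The new ordering is thus an abstract objective function, and it has an increasing path of length $2^{d-10}-1$.

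\* \* \* \* \* \* \* \* \* \* \*

Theorem 1 may be compared with the result of Foniok, Fukuda, Gärtner and Lüthi [7] that all directed paths have linear length in the oriented cube of a nondegenerate K-matrix complementarity problem. Their bound is smaller, but its hypothesis prescribes the signs of the off-diagonal entries. The changes of coordinates made after (8) do not preserve those signs, and no combinatorial type can exclude projective transformations. This is the reason for bounding sweeps rather than only the monotone paths of $Q(A)$.

\* \* \* \* \* \* \* \* \* \* \*

If a simple $d$-polytope with $V$ vertices has only monotone paths of length at most $\ell$, then every vertex is within distance $\ell$ of a unique optimum. Hence $V\le1+d+\dots+d^\ell$. With exponentially many vertices, the bound $d^{O(\log d)}$ therefore cannot be lowered below order $d/\log d$. We have not determined whether a bound polynomial in $d$ is possible, or whether $O(d)$ facets suffice. The matrix $A^\circ$ and the blocks come from random choices, and the constant $d_0$ is large. Nothing is proved here about small dimensions such as $d=4$.
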